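# Convex functions whose Moreau envelopes span a finite-dimensional space

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the convex functions on a Hilbert space whose Moreau envelopes, taken over all prox-parameters, span a finite-dimensional space. Up to a compatible affine term, they are the weighted sums of squared distances to convex sets with mutually orthogonal normals. On $\mathbb R^n$ the span has dimension at most $2n+1$ or is infinite-dimensional, and the only examples with twice differentiable envelopes are the generalized linear-quadratic functions. We also describe the finite-dimensional classes of convex functions that are stable under envelopes and sums.

## 1 Introduction

The envelope introduced by Moreau [8] replaces a convex function $f$ by a family of smooth functions $e_rf$, one for each prox-parameter $r>0$. Planiden and Wang [9] studied the convex generalized linear-quadratic functions on $\mathbb R^n$,
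$$x\mapsto\tfrac12\langle x-a,A(x-a)\rangle+\langle b,x\rangle+c,$$
where $A$ is a maximally monotone symmetric linear relation. They proved that these are exactly the convex functions with quadratic envelopes. All the envelopes of such a function therefore lie in one finite-dimensional space, so a change of $r$ only changes finitely many scalar coefficients. Which other convex functions have this property? That is, when is
$$\operatorname{rank}f:=\dim\operatorname{span}\{e_rf:r>0\}$$
finite?

Other examples exist. The indicator of a closed convex set $C$ has envelopes $\frac r2d_C^2$, however irregular $C$ may be. On the other hand, a closed formula is not enough: the envelopes of $|\cdot|$ have breakpoints at $\pm1/r$ and are linearly independent.

We know of no earlier treatment of this question, but several lines of work are close to it. In [10, Theorem 3.6] it is shown that $f-e_rf$ is constant only for affine $f$. Zarantonello [13] built nonlinear operators from mutually orthogonal projections onto convex cones, and Bauschke, Bui and Wang [1] extended his results on sums of projections to convex sets. Our main theorem goes in the opposite direction: it extracts such a spectral decomposition from a function.

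The envelopes $u_t=e_{1/t}f$ also solve the equation $\partial_tu+\frac12\|\nabla u\|^2=0$. Reducing equations of this kind to finite-dimensional spaces is an established way of constructing explicit solutions [4, 5]. In one variable, an invariant space of a nonlinear operator of order $k$ has dimension at most $2k+1$ (see [12]). Here we need a classification in any number of variables, without second derivatives and without knowing that the span is invariant.

We prove the following.

1. A convex function has finite rank if and only if it has a finite spectral decomposition into squared distance functions. It is enough that $e_1f,e_2f,e_3f,\dots$ span a finite-dimensional space (Theorem 4.6).
2. On $\mathbb R^n$, a finite rank is at most $2n+1$, and this is sharp (Corollary 5.1).
3. Finite rank together with a twice differentiable envelope characterizes the generalized linear-quadratic functions (Corollary 5.2).
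4. In a finite-dimensional class stable under envelopes and sums, the nonquadratic parts of all members come from one fixed list of convex sets (Theorem 5.4 and Corollary 5.6).

Section 2 fixes notation and recalls standard facts. Section 3 constructs the examples, and Section 4 proves that there are no others. Section 5 gives applications and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Throughout, $X$ is a real Hilbert space, $q=\frac12\|\cdot\|^2$, and $\Gamma_0(X)$ is the set of proper, lower semicontinuous (lsc), convex functions on $X$. We write
$$e_rf(x)=\inf_y\{f(y)+rq(y-x)\}$$
and denote the minimizer by $\operatorname{Prox}_f^r(x)$.

For a nonempty closed convex set $C$, the projection, normal cone and indicator are $P_C$, $N_C$ and $\iota_C$. We put
$$Q_C=\operatorname{Id}-P_C,\qquad \delta_C=\tfrac12d_C^2=q\circ Q_C,\qquad \infty\cdot\delta_C=\iota_C.$$
A *ray of $C$* is a path $s\mapsto P_Cx+sQ_Cx$, $s\ge0$.

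The space $C^{1,1}$ consists of the Fréchet differentiable functions on $X$ with globally Lipschitz gradient, and $\operatorname{Lip}$ denotes the Lipschitz constant. A function in $C^{1,1}$ is *quadratic* if its gradient is affine.

### 2.2 Projections and Moreau envelopes

**Fact 2.1** [2, Chapters 4, 6 and 12]. *The maps $P_C$ and $Q_C$ are firmly nonexpansive, and $\nabla\delta_C=Q_C$. One has $y=P_Cx$ if and only if $y\in C$ and $x-y\in N_C(y)$. In particular, $Q_C(x+sQ_Cx)=(1+s)Q_Cx$ for $s\ge-1$.*

**Fact 2.2** [2, Chapters 12–14]. *Let $\rho\ge0$ and $f+\rho q\in\Gamma_0(X)$. Put $u_t=e_{1/t}f$ for $0<t<1/\rho$.*

*(i) $\operatorname{Prox}_f^{1/t}$ is single-valued, $u_t\in C^{1,1}$, and $t\nabla u_t=\operatorname{Id}-\operatorname{Prox}_f^{1/t}$.*

*(ii) As $t\downarrow0$, we have $u_t\to f$ and $tu_t\to\delta_D$ pointwise, where $D=\overline{\operatorname{dom}}f$.*

*(iii) If $\rho=0$, then $u_t$ is convex, has a $1/t$-Lipschitz gradient, and determines $f$. Each $u_t(x)$ is continuous in $t$, and for $s,t>0$,*
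$$u_{s+t}=e_{1/t}u_s,\qquad -u_s=e_{1/t}(-u_{s+t}).$$

For $\rho>0$, part (i) reduces to the convex case by completing the square. Part (ii) uses only lower semicontinuity and a bound of the form $f\ge-\kappa(1+q(\cdot-x))$. The last identity is Hiriart-Urruty's deconvolution formula [6].

**Fact 2.3** [9, Section 4.5]. *Let $r>0$. A convex function on $\mathbb R^n$ with $r$-Lipschitz gradient equals $e_rg$ for some $g\in\Gamma_0(\mathbb R^n)$. It is quadratic if and only if $g$ is generalized linear-quadratic.*

### 2.3 Finite-dimensional spaces of functions

From now on, $V$ denotes a finite-dimensional subspace of $C^{1,1}$. For any $Y\subseteq X$, finitely many evaluations at points of $Y$ serve as coordinates on the space of restrictions $V|_{\overline Y}$. This gives the following.

**Fact 2.4.** *Suppose that $v_k\in V$ has a finite limit at every point of $Y\subseteq X$. Then there is $g\in V$ such that $v_k\to g$ pointwise on $\overline Y$. If $Y=X$, then $v_k\to g$ in $V$, and hence $\operatorname{Lip}(\nabla v_k-\nabla g)\to0$.*

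## 3 Orthogonal systems of convex sets

For sets $C_1,\dots,C_m$ we abbreviate $P_{C_i},Q_{C_i},\delta_{C_i}$ to $P_i,Q_i,\delta_i$.

**Definition 3.1.** Nonempty closed convex sets $C_1,\dots,C_m\ne X$, with $m\ge0$, form an *orthogonal system* if
$$\langle Q_ix,Q_jx\rangle=0\qquad\text{for all }x\in X\text{ and }i\ne j.$$
A vector $b$ is *parallel* to the system if $\langle b,Q_ix\rangle=0$ for all $i$ and $x$.

For cones, $Q_i$ is the projection onto the polar cone, and this is Zarantonello's notion of orthogonality [13].

**Example 3.2.** The following are orthogonal systems.

(i) Affine subspaces $a_i+E_i^\perp$, where the $E_i$ are mutually orthogonal nonzero closed subspaces.

(ii) The $2n$ half-spaces that define a box in $\mathbb R^n$.

(iii) A closed convex cone $K\ne\{0\},X$ and its polar, by Moreau's decomposition.

(iv) The sets $\{x:d_{C_i}(x)\le\rho_i\}$, for any orthogonal system $(C_i)$ and any $\rho_i\ge0$. Indeed, each $Q_ix$ is replaced by a multiple of itself.

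**Lemma 3.3.** *Let $C_1,\dots,C_m$ be an orthogonal system, and let $b$ be parallel to it.*

*(i) If $y=x+\sum_is_iQ_ix+sb$ with $s_i\ge-1$ and $s\in\mathbb R$, then $Q_iy=(1+s_i)Q_ix$ for each $i$.*

*(ii) $\langle Q_ix,Q_jz\rangle\le0$ for all $x,z\in X$ and $i\ne j$.*

*(iii) If all $Q_i$ take values in one $k$-dimensional subspace, then $m\le2k$.*

*(iv) Let $v=\sum_i\alpha_i\delta_i+\langle b,\cdot\rangle+c$. If $v$ is convex with $r$-Lipschitz gradient, then $0\le\alpha_i\le r$. If $v=0$, then all $\alpha_i$, $b$ and $c$ vanish.*

*Proof.* (i) If a vector $d$ is orthogonal to both $Q_jx$ and $Q_j(x+d)$, then firm nonexpansiveness gives $Q_j(x+d)=Q_jx$. This applies to $d=sb$. It also applies to $d=s_iQ_ix$ with $i\neq j$ and $s_i>-1$, because $Q_i(x+d)=(1+s_i)Q_ix$. Add the terms one at a time, and obtain the cases $s_i=-1$ by continuity.

(ii) By (i), $P_jx+sQ_ix=P_j(x+sQ_ix)\in C_j$ for all $s\ge0$. Hence $\langle Q_jz,P_jx+sQ_ix-P_jz\rangle\le0$. Let $s\to\infty$.

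(iii) Choose a nonzero value of each $Q_i$ and use (ii). A $k$-dimensional space contains at most $2k$ nonzero vectors with pairwise nonpositive inner products [11].

(iv) By (i), $v(P_ix+sQ_ix)=v(P_ix)+\alpha_is^2q(Q_ix)$ for $s\ge0$. Taking $x\notin C_i$ gives both claims. ∎

**Proposition 3.4.** *Let $C_1,\dots,C_m$ be an orthogonal system, let $b$ be parallel to it, and let*
$$f=\sum_{i=1}^m\lambda_i\delta_i+\langle b,\cdot\rangle+c,\qquad \lambda_i\in(0,\infty],\ c\in\mathbb R.\tag{3.1}$$
*Then $f\in\Gamma_0(X)$. With $\mu_i=1/\lambda_i$, for every $t>0$ we have*
$$e_{1/t}f=\sum_{i=1}^m\frac{\delta_i}{t+\mu_i}+\langle b,\cdot\rangle+c-tq(b).\tag{3.2}$$

*Proof.* Fix $x$, and put $p_i=Q_ix/(t+\mu_i)$ and $y=x-t\sum_ip_i-tb$. Lemma 3.3(i) gives $Q_iy=\mu_ip_i$.

If $\lambda_i<\infty$, this says that $p_i=\lambda_i\nabla\delta_i(y)$. If $\lambda_i=\infty$, the same lemma gives $Q_i(y+Q_ix)=Q_ix$, so $y\in C_i$ and $p_i\in N_{C_i}(y)$. Thus $f$ is proper and $(x-y)/t\in\partial f(y)$, that is, $y=\operatorname{Prox}_f^{1/t}(x)$. By orthogonality,
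$$f(y)+\frac{q(x-y)}t=\sum_i(\mu_i+t)q(p_i)+\langle b,x\rangle+c-tq(b),$$
which is (3.2). ∎

The generalized linear-quadratic functions arise from Example 3.2(i). There the $E_i$ are the eigenspaces of $A$ for its nonzero eigenvalues, with $A0$ counted as the eigenspace for $\infty$.

## 4 Functions of finite rank

The right side of (3.2) is a partial fraction expansion in $t$. To prove the converse of Proposition 3.4, we continue the envelopes in $t$ until they blow up. We show that the singularity is a simple pole whose residue is a squared distance, remove it, and repeat. Convexity is not assumed until the final step.

### 4.1 Flows

**Definition 4.1.** A *flow in $V$* is a $C^1$ curve $t\mapsto u_t\in V$, defined on an open interval, such that $\dot u_t+q\circ\nabla u_t=0$ on $X$.

Flows are preserved by shifts of $t$ and by the reversal $u_t\mapsto-u_{-t}$.

Let $W$ be the finite-dimensional space spanned by $V$ and the functions $\langle\nabla v,\nabla w\rangle$ with $v,w\in V$. Fix a linear projection $\pi$ of $W$ onto $V$, and consider the polynomial differential equation
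$$\dot v_t=-\pi(q\circ\nabla v_t)\tag{4.1}$$
in $V$. Its solutions are real-analytic in $t$, and so are their residuals
$$R_t=\dot v_t+q\circ\nabla v_t\in\ker\pi.$$
The flows are exactly the solutions with zero residual. By analyticity, every flow extends, as a flow, to the maximal interval of existence for (4.1). At a finite endpoint of that interval, its norm in $V$ tends to infinity.

For a solution of (4.1) and a $C^1$ path $\gamma$ with $\gamma(s)=y$ and $\gamma(t)=x$, where $s<t$, the chain rule gives
$$v_t(x)-v_s(y)=\int_s^t\big[q(\gamma')-q(\gamma'-\nabla v_\tau(\gamma))+R_\tau(\gamma)\big]\,d\tau.$$
Call $\gamma$ a *characteristic* if $\gamma'=\nabla v_\tau(\gamma)$. This vector field is globally Lipschitz, so a characteristic exists with either endpoint prescribed. Using Jensen's inequality in the second case, we obtain
$$v_t(x)-v_s(y)-\frac{q(x-y)}{t-s}\ \begin{cases}\le\int_s^tR_\tau(\gamma)\,d\tau&\text{if $\gamma$ is affine,}\\[1mm]\ge\int_s^tR_\tau(\gamma)\,d\tau&\text{if $\gamma$ is a characteristic.}\end{cases}\tag{4.2}$$
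The first consequence is the classical Hopf–Lax formula.

**Lemma 4.2.** *Let $u$ be a flow, and let $s<t$ lie in its interval. Then*
$$u_t(x)=\min_y\Big\{u_s(y)+\frac{q(x-y)}{t-s}\Big\},\qquad u_s(y)=\max_x\Big\{u_t(x)-\frac{q(x-y)}{t-s}\Big\},$$
*and the minimum is attained at $y=x-(t-s)\nabla u_t(x)$. In particular, $u_s+q/(t-s)$ is convex and $u_t-q/(t-s)$ is concave.*

*Proof.* Both formulas follow from (4.2) with $R=0$. If $y$ attains the minimum for $x$, then $x$ attains the maximum for $y$, so $\nabla u_t(x)=(x-y)/(t-s)$. The last two functions are, respectively, a supremum and an infimum of affine functions. ∎

**Lemma 4.3.** *Let $h\in V$, and suppose that $e_{1/t_k}h\in V$ for some sequence $t_k\downarrow0$. Then $t\mapsto e_{1/t}h$ is a flow in $V$ on some interval $(0,\varepsilon)$.*

*Proof.* Solve (4.1) with $v_0=h$. Fix $x$ and a small $t>0$. Let $\gamma_1$ be the affine path from $\operatorname{Prox}_h^{1/t}(x)$ to $x$, and let $\gamma_2$ be the characteristic ending at $x$, both on $[0,t]$. By (4.2),
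$$\int_0^tR_\tau(\gamma_2)\,d\tau\le v_t(x)-e_{1/t}h(x)\le\int_0^tR_\tau(\gamma_1)\,d\tau.$$
If $R\equiv0$, we are done.

Otherwise $R_\tau=\tau^N(\phi+O(\tau))$ in $W$, for some $N\ge0$ and some nonzero $\phi\in\ker\pi$. Both paths stay within $O(t)$ of $x$, and the functions in $W$ are continuous. Therefore
$$(N+1)\,t^{-N-1}(v_t-e_{1/t}h)\to\phi\quad\text{pointwise as }t\downarrow0.$$
Taking $t=t_k$ and using Fact 2.4 gives $\phi\in V$. This contradicts $V\cap\ker\pi=\{0\}$. ∎

### 4.2 Splitting off the domain

As $t\downarrow0$, the proximal mappings of $f$ converge pointwise to the projection onto $\overline{\operatorname{dom}}f$. Inside a finite-dimensional space they also converge in the Lipschitz seminorm. The next result, which is the main step, shows how restrictive this is.

**Proposition 4.4.** *Let $f+\rho q\in\Gamma_0(X)$ for some $\rho\geq 0$, and put $u_t=e_{1/t}f$. Suppose that $u_{t_k}\in V$ for some sequence $t_k\downarrow0$. Then $D=\operatorname{dom}f$ is closed, the functions $\delta_D$ and $h=f\circ P_D$ belong to $V$, and there is $\varepsilon>0$ such that*
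$$w_t:=u_t-\frac{\delta_D}t=u_t\circ P_D=e_{1/t}h\qquad(0<t<\varepsilon).\tag{4.3}$$
*Moreover, $\langle\nabla w_t,Q_D\rangle=0$, and $u$ is a flow in $V$ on a subinterval of $(0,\varepsilon)$ if and only if $w$ is.*

*Proof.* **Step 1: reduction to a smooth function on a closed set.** Put $D=\overline{\operatorname{dom}}f$ and $J_t=\operatorname{Prox}_f^{1/t}$. Facts 2.2 and 2.4, applied to $t_ku_{t_k}$, give
$$\delta_D\in V,\qquad\operatorname{Lip}(J_{t_k}-P_D)\to0.$$
Applied to $u_{t_k}$ on $Y=\operatorname{dom}f$, they give $g\in C^{1,1}$ with $f=g$ on $D$. Hence $\operatorname{dom}f=D$ and $f=g+\iota_D$.

Let $M=\overline{\operatorname{span}}(D-D)$. After composing $g$ with the projection onto the closed affine hull of $D$, we may assume that $\nabla g$ takes values in $M$. Put $T_t=\operatorname{Id}+t\nabla g$. For small $t$ the function $g+q(\cdot-x)/t$ is convex, so
$$y=J_tx\iff y\in D\ \text{ and }\ x-T_ty\in N_D(y).\tag{4.4}$$

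Let $k$ be so large that $\operatorname{Lip}(J_{t_k}-P_D)\le\frac12$ and $t_k\operatorname{Lip}\nabla g\le\frac12$. Write $J=J_{t_k}$ and $T=T_{t_k}$. Both maps are $\frac32$-Lipschitz, and
$$\|Jz-Jz'\|\ge\tfrac12\|z-z'\|\quad(z,z'\in D),\qquad\|Jx-JP_Dx\|\le\tfrac12\|x-P_Dx\|\quad(x\in X).\tag{4.5}$$

**Step 2: $TJz=z$ for $z\in D$.** The vector $\nu(z)=z-TJz$ depends continuously on $z$ and lies in $M\cap N_D(Jz)$. By (4.4), $J(z+s\nu(z))=Jz$ for all $s\ge0$.

Let $d=\kappa(a-a')$ with $a,a'\in D$ and $\kappa>0$. For $0<\theta<1$, put $z_\theta=(1-\theta)z+\theta a'$ and $s=\theta/\kappa$. Both $z_\theta$ and $z_\theta+sd$ lie in $D$, so (4.5) gives
$$\tfrac s2\|d\|\le\|J(z_\theta+sd)-J(z_\theta+s\nu(z_\theta))\|\le\tfrac{3s}2\|d-\nu(z_\theta)\|.$$
Dividing by $s$ and letting $\theta\downarrow0$ yields $\|d\|\le3\|d-\nu(z)\|$. Such vectors $d$ are dense in $M$, so we may let $d\to\nu(z)$. Thus $\nu(z)=0$.

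**Step 3: $T(D)\subseteq D$.** Let $y\in D$, $x=Ty$ and $z=P_Dx$. Then $Jx=y$ by (4.4). Step 2 and (4.5) give
$$\|x-z\|=\|TJx-TJz\|\le\tfrac32\|Jx-Jz\|\le\tfrac34\|x-z\|.$$
Hence $x=z\in D$.

**Step 4: $\nabla g(y)\perp N_D(y)$ for $y\in D$.** By Steps 2 and 3, the points
$$Ty=y+t_k\nabla g(y),\qquad Jy=y-t_k\nabla g(Jy)$$
both lie in $D$. Therefore every $\nu\in N_D(y)$ satisfies
$$\langle\nu,\nabla g(y)\rangle\le0\le\langle\nu,\nabla g(Jy)\rangle.$$
Also $\|Jy-y\|=\|Jy-JTy\|\le\frac32t_k\|\nabla g(y)\|$. Letting $k\to\infty$ proves the claim.

**Step 5: the splitting.** Fix a large $k$ and let $0<t<\varepsilon:=t_k$. Step 3 and the convexity of $D$ give $T_t(D)\subseteq D$.

For $x\in X$, put $y=J_tx$ and $\nu=x-T_ty\in N_D(y)$. By Step 4, $\nu\perp T_ty-y$, so $\nu\in N_D(T_ty)$ as well. Thus $P_Dx=T_ty$, $Q_Dx=\nu$ and $J_tP_Dx=y$. It follows that
$$u_t(x)=f(y)+\frac{q(T_ty-y)}t+\frac{q(\nu)}t=u_t(P_Dx)+\frac{\delta_D(x)}t.$$
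Since $P_D$ is nonexpansive, $h(z)+q(x-z)/t\ge u_t(P_Dx)$ for all $z$, with equality at $z=y+\nu$. This proves (4.3).

The functions $w_{t_j}\in V$ converge pointwise to $h$, so $h\in V$. Finally, $w_t$ is constant on the rays of $D$, so $\langle\nabla w_t,Q_D\rangle=0$. Consequently $q\circ\nabla u_t=q\circ\nabla w_t+\delta_D/t^2$, which gives the statement about flows. ∎

### 4.3 The classification of flows

**Theorem 4.5.** *Every flow in $V$ on an interval $I$ has the form*
$$u_t=\sum_{i=1}^m\frac{\delta_i}{t-\tau_i}+\langle b,\cdot\rangle+c-tq(b),\tag{4.6}$$
*where $C_1,\dots,C_m$ is an orthogonal system, $b$ is parallel to it, and the $\tau_i$ are distinct points of $\mathbb R\setminus I$. The functions $\delta_i$ and $\langle b,\cdot\rangle+c$ belong to $V$.*

*Proof.* The last assertion follows from (4.6), because the functions $(t-\tau_i)^{-1}$, $1$ and $t$ are linearly independent on $I$. We prove (4.6) by induction on $\dim V$, the case $V=\{0\}$ being trivial. We may assume that $I$ is maximal.

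Suppose that $I=\mathbb R$. Letting $t-s\to\infty$ in Lemma 4.2 shows that each $u_t$ is both convex and concave. So $u_t=\langle b_t,\cdot\rangle+c_t$, and the flow equation gives $\dot b_t=0$ and $\dot c_t=-q(b_t)$. This is (4.6) with $m=0$.

Otherwise, since shifts and reversal preserve the form (4.6), we may assume that $I=(0,t_+)$. As $\dot u_t\le0$, the function
$$f=\sup_{t\in I}u_t=\lim_{t\downarrow0}u_t$$
is lsc. Letting $s\downarrow0$ in Lemma 4.2 shows that $f+q/t$ is convex and that $u_t\le e_{1/t}f$ for each $t\in I$.

For the reverse inequality, fix $x$ and put $p=\nabla u_t(x)$. For $0<s<s'<t$, Lemma 4.2 gives
$$u_t(x)=u_s(x-(t-s)p)+(t-s)q(p)\ge u_{s'}(x-(t-s)p)+(t-s)q(p).$$
Letting $s\downarrow0$ and then $s'\downarrow0$ gives $u_t(x)\ge f(x-tp)+tq(p)$. Hence $f$ is proper and $u_t=e_{1/t}f$.

Proposition 4.4 now applies. With $D=\operatorname{dom}f$, the curve $w_t=u_t-\delta_D/t$ is, for small $t>0$, a flow in
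$$V'=\{v\in V:\langle\nabla v,Q_D\rangle=0\},$$
and it converges in $V$ to $f\circ P_D$ as $t\downarrow0$. Since $u_t$ blows up as $t\downarrow0$, we must have $D\ne X$. Then $\delta_D\in V\setminus V'$, so $\dim V'<\dim V$.

By induction, $w_t$ has the form (4.6). None of its poles is $0$, because $w_t$ converges there. Its coefficients $\delta_i$ and $\langle b,\cdot\rangle+c$ lie in $V'$. This says exactly that $D,C_1,\dots,C_m$ is an orthogonal system with $b$ parallel to it.

Thus $u_t$ has the required form for small $t>0$. After clearing denominators, the identity extends to all of $I$ by analyticity. No pole can lie in $I$, since every residue is nonzero. ∎

### 4.4 Characterizations of finite rank

We can now answer the question of the introduction.

**Theorem 4.6.** *For $f\in\Gamma_0(X)$, the following are equivalent.*

*(i) $f$ has finite rank.*

*(ii) The mappings $\operatorname{Prox}_f^r$, $r>0$, span a finite-dimensional space.*

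*(iii) There is an infinite set $\Omega$ with $\inf\Omega>0$ such that $\{e_rf:r\in\Omega\}$ spans a finite-dimensional space.*

*(iv) There are an orthogonal system $C_1,\dots,C_m$, a vector $b$ parallel to it, $c\in\mathbb R$, and $0<\lambda_1<\dots<\lambda_m\le\infty$ such that*
$$f=\sum_{i=1}^m\frac{\lambda_i}2\,d_{C_i}^2+\langle b,\cdot\rangle+c.$$

*The representation in (iv) is unique.*

*Proof.* Fact 2.2(i) gives (i)⇔(ii), because only constants have zero gradient. The implication (i)⇒(iii) is trivial. Formula (3.2) gives (iv)⇒(i), and it gives uniqueness because partial fraction expansions are unique.

(iii)⇒(iv). Let $V$ be the span in (iii), and put $u_t=e_{1/t}f$. There is a strictly monotone sequence $t_k\to t_*\in[0,\infty)$ with $u_{t_k}\in V$. If $t_*>0$, then $u_{t_*}\in V$ by Fact 2.4. In each of the following cases, $u$ is a flow in $V$ on some open interval.

- If $t_*=0$, apply Proposition 4.4, and then apply Lemma 4.3 to $h=f\circ P_D$.
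- If $t_k\downarrow t_*>0$, apply Lemma 4.3 to $h=u_{t_*}$, for which $e_{1/s}h=u_{t_*+s}$.
- If $t_k\uparrow t_*$, apply Lemma 4.3 to $h=-u_{t_*}$, for which $e_{1/s}h=-u_{t_*-s}$, and reverse time.

By Theorem 4.5, formula (4.6) holds on that interval. Fix $t$ in it. Since $u_t$ is convex with $1/t$-Lipschitz gradient, Lemma 3.3(iv) gives $0<1/(t-\tau_i)\le1/t$, so $\tau_i\le0$.

Put $\lambda_i=1/|\tau_i|\in(0,\infty]$. By Proposition 3.4, the function (3.1) has the same envelope $u_t$ as $f$. It therefore equals $f$. ∎

**Example 4.7.** On $\mathbb R$, two proper closed intervals are orthogonal exactly when their union is $\mathbb R$. The functions of finite rank are therefore the affine functions and the functions
$$c+\tfrac\lambda2(\alpha-x)_+^2+\tfrac{\lambda'}2(x-\beta)_+^2,\qquad\alpha\le\beta,\quad\lambda,\lambda'\in[0,\infty].$$

## 5 Applications

### 5.1 A gap in the possible ranks

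**Corollary 5.1.** *If $f\in\Gamma_0(\mathbb R^n)$ has finite rank, then $\operatorname{rank}f\le2n+1$. This bound is attained.*

*Proof.* Use (3.2) and Lemma 3.3(iii). If $b=0$, the rank is at most $m+1\le2n+1$. If $b\ne0$, all $Q_i$ take values in $b^\perp$, so the rank is at most $m+2\le2n$.

For equality, take the $2n$ half-spaces of Example 3.2(ii), distinct weights, $b=0$ and $c=1$. The envelopes span the same space as $\delta_1,\dots,\delta_{2n},1$, and these functions are independent by Lemma 3.3(iv). ∎

### 5.2 Recognizing generalized linear-quadratic functions

The hypothesis of a quadratic envelope in Fact 2.3 can be replaced by one that does not mention polynomials.

**Corollary 5.2.** *A function $f\in\Gamma_0(\mathbb R^n)$ is generalized linear-quadratic if and only if it has finite rank and $e_rf$ is twice differentiable everywhere for some $r>0$.*

*Proof.* (⇒) This follows from Fact 2.3.

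(⇐) By Theorem 4.6 and (3.2), $\nabla e_rf=\sum_i\alpha_iQ_i+b$ with distinct $\alpha_i>0$. It suffices to show that each $C_i$ is affine, since $e_rf$ is then quadratic.

Fix $i$ and $x$, and put $\nu=Q_ix$ and $y=x-\sum_jQ_jx$. By Lemma 3.3(i), $y\in\bigcap_jC_j$ and $\nu\in N_{C_i}(y)$. The same lemma gives
$$\nabla e_rf(y+s\eta)=b+s\alpha_j\eta\qquad\text{for }\eta\in N_{C_j}(y),\ s\ge0.$$
So $N_{C_j}(y)$ lies in the $\alpha_j$-eigenspace of the symmetric matrix $\nabla^2e_rf(y)$.

For $j\ne i$ it follows that $\nu\perp N_{C_j}(y)$. Hence $-\nu$ is tangent to $C_j$ at $y$, and $Q_j(y-s\nu)=o(s)$ as $s\downarrow0$. Since $\nabla e_rf(y-s\nu)=b-s\alpha_i\nu+o(s)$, we conclude that $Q_i(y-s\nu)/s\to-\nu$. The graph of $N_{C_i}$ is closed, so $-\nu\in N_{C_i}(y)$.

Thus $Q_ix\perp C_i-C_i$ for every $x$. For $x$ in the affine hull of $C_i$, this forces $Q_ix=0$. So $C_i$ is affine. ∎

### 5.3 Classes stable under envelopes and sums

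The calculus of [9, Section 5.3] concerns a whole class of functions rather than a single one. We now determine how a finite-dimensional class with such a calculus can differ from the generalized linear-quadratic class.

Call $V$ *invariant* if $\langle\nabla v,\nabla w\rangle\in V$ for all $v,w\in V$. In that case every solution of (4.1) is a flow. Evaluating (4.6) at the initial time shows that each $v\in V$ can be written as
$$v=\sum_j\alpha_j\delta_{D_j}+\langle b,\cdot\rangle+c,\qquad\text{so that}\qquad q\circ\nabla v=\sum_j\alpha_j^2\delta_{D_j}+q(b).\tag{5.1}$$
Here $(D_j)$ is an orthogonal system with $\delta_{D_j}\in V$, the vector $b$ is parallel to it, and the $\alpha_j$ are distinct nonzero reals.

On quadratic forms, $\langle\nabla v,\nabla w\rangle$ is a multiple of the Jordan product of symmetric matrices, a fact exploited by Mendes and Radeschi [7]. The next lemma is modelled on the Peirce decomposition of a Jordan algebra [3, Chapter IV].

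**Lemma 5.3.** *Let $V$ be invariant and $\delta_C\in V$. For $k=0,1,2$, let $V_k(C)$ consist of the $v\in V$ such that $v(P_Cx+sQ_Cx)=s^kv(x)$ for all $x$ and all $s>0$.*

*(i) $V=V_0(C)\oplus V_1(C)\oplus V_2(C)$.*

*(ii) If $v\in V_0(C)$, then $\nabla v$ is bounded on each ray of $C$, and every $\delta_{D_j}$ in (5.1) lies in $V_0(C)$.*

*(iii) If $v\in V_2(C)$, then in (5.1) we have $b=0$, $c=0$ and $\delta_{D_j}\in V_2(C)$.*

*(iv) Every $v\in V_1(C)$ is quadratic. If $V_2(C)=\mathbb R\delta_C$ and $C$ is not affine, then $v=\langle g,\cdot-a\rangle$ with $a\in C$ and $g\perp C-C$.*

*Proof.* (i) The operator $Ev=\langle\nabla v,Q_C\rangle$ maps $V$ into itself. Put $y=P_Cx$ and $\nu=Q_Cx$. Since $\frac d{d\tau}v(y+e^\tau\nu)=(Ev)(y+e^\tau\nu)$ for all $v\in V$, we have $v(y+e^\tau\nu)=(e^{\tau E}v)(x)$. Hence
$$\psi(\tau)=e^{-2\tau}\big[v(y+e^\tau\nu)-v(y)-e^\tau\langle\nabla v(y),\nu\rangle\big]$$
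is an exponential polynomial. It is bounded on $\mathbb R$ because $\nabla v$ is Lipschitz. So it is a finite sum of purely imaginary exponentials, and in particular it is almost periodic.

Each $d_{D_j}$ is convex and Lipschitz, so $d_{D_j}(y+s\nu)/s$ converges as $s\to\infty$. By (5.1), $\psi$ has a limit at $+\infty$, and therefore $\psi$ is constant.

Thus $v(P_Cx+sQ_Cx)$ is a polynomial of degree at most two in $s$. Its coefficients, as functions of $x$, lie in $V$ because $e^{\tau E}v\in V$ for all $\tau$. They are the required components of $v$.

(ii) We have $v=v\circ P_C$ with $P_C$ nonexpansive, so $\|\nabla v(x)\|\le\|\nabla v(P_Cx)\|$. By (5.1), $\delta_{D_j}$ is bounded on each ray of $C$. By (i), it is constant there.

(iii) Along each ray, $v$ vanishes to second order at $s=0$, so $|v|\le\operatorname{Lip}(\nabla v)\,\delta_C$. Hence $v$ and $\nabla v$ vanish on $C$. Now (5.1) gives $b=0$, $C\subseteq D_j$ and $c=0$. So $0\le\delta_{D_j}\le\delta_C$, and (i) gives $\delta_{D_j}\in V_2(C)$.

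(iv) Let $F$ be the closed affine hull of $C$, and put $M=F-F$. Since $v=0$ on $C$, the continuous map $G=\nabla v\circ P_C$ takes values in $M^\perp$. Also $G=G\circ P_F$, and
$$v(x)=\langle Gx,Q_Cx\rangle=\langle Gx,Q_Fx\rangle.$$
For $a\in F$, $d\in M$ and $\eta\in M^\perp$, the second difference of $v$ at $a+\eta$ satisfies
$$|\langle G(a+d)-2Ga+G(a-d),\eta\rangle|\le\operatorname{Lip}(\nabla v)\|d\|^2.$$
Since $\eta$ can be scaled freely, the left side is zero. So $G$ is affine, say $Gx=Bx+g$, and $v$ is quadratic.

The operator $B$ vanishes on $M^\perp$ and has range in $M^\perp$. Hence
$$\|\nabla v(x)\|^2=\|Gx\|^2+\|B^*Q_Fx\|^2.$$
The first term is constant on the rays of $C$, and the second is homogeneous of degree two on them. So the second term belongs to $V_2(C)$. If $B\ne0$, it is a nonzero quadratic function. When $V_2(C)=\mathbb R\delta_C$, this makes $\delta_C$ quadratic and $C$ affine. Under the stated hypotheses we therefore have $B=0$, which gives the claimed form of $v$. ∎

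**Theorem 5.4.** *Let $V$ be invariant. There are a closed subspace $L$ and an orthogonal system $K_1,\dots,K_l$, with every vector of $L$ parallel to it, such that each $v\in V$ has the form*
$$v=p\circ P_L+\sum_{i=1}^l\alpha_i\delta_{K_i},\qquad p\text{ quadratic},\ \alpha_i\in\mathbb R.$$

*Proof.* Choose an orthogonal system $C_1,\dots,C_m$ with all $\delta_i\in V$ and with $m$ as large as possible. This can be done because the $\delta_i$ are linearly independent.

**Step 1: consequences of maximality.** By Lemma 5.3(ii), a nonaffine element of $\bigcap_iV_0(C_i)$ would supply a set that extends the system. So this intersection consists of affine functions.

Next we show that $V_2(C_i)=\mathbb R\delta_i$. By Lemma 5.3(iii), it is enough to consider a nonzero $\delta_D\in V_2(C_i)$. Then $\langle Q_D,Q_i\rangle=2\delta_D$, so $w=\delta_i-\delta_D$ satisfies
$$q\circ\nabla w=w,\qquad\langle\nabla w,Q_D\rangle=0.$$
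By (5.1) and Lemma 3.3(iv), either $w=0$ or $w=\delta_{D'}$ for some $D'\ne X$.

In the second case, $\delta_D$ and $\delta_{D'}$ are dominated by $\delta_i$. They are therefore bounded, and hence constant, on each ray of $C_j$ for $j\ne i$. Replacing $C_i$ by $D$ and $D'$ would give a longer orthogonal system. So $w=0$.

**Step 2: decomposition of $V$.** By Lemma 3.3(i), the dilations $x\mapsto P_ix+sQ_ix$ commute with one another. So $V$ has a basis whose elements each lie in some $\bigcap_iV_{k_i}(C_i)$. By Step 1, each basis element is affine, or a multiple of some $\delta_i$, or an element of some $V_1(C_i)$.

Number the sets so that $C_1,\dots,C_l$ are the nonaffine ones, and put $U=\bigcap_{i\le l}V_0(C_i)$. Then
$$V=U+\sum_{i\le l}\big(V_1(C_i)+\mathbb R\delta_i\big).\tag{5.2}$$
The basis elements lying in $U$ span $U$, so $U$ consists of quadratic functions by Lemma 5.3(iv). For $i\le l$, the same lemma gives
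$$V_1(C_i)=\{\langle g,\cdot-a_i\rangle:g\in L_i\},$$
where $a_i\in C_i$ and $L_i$ is a finite-dimensional subspace orthogonal to $C_i-C_i$.

**Step 3: decomposition of $X$.** Let $L_0$ be the closed span of all $\nabla p(z)$ with $p\in U$ and $z\in X$. Fix $1\le i\le l$.

For $p\in U$, the affine map $\nabla p$ is bounded on each ray of $C_i$, so $(\nabla^2p)Q_ix=0$. Hence $\langle\nabla p(z),Q_ix\rangle=\langle\nabla p(x),Q_ix\rangle=0$, which means that $Q_ix\perp L_0$. For $1\le j\le l$, the subspace $L_j$ lies in the range of $Q_j$, so Lemma 3.3(ii) gives $Q_ix\perp L_j$ when $j\ne i$. In particular, $L_0,\dots,L_l$ are mutually orthogonal. Let $L$ be their sum.

Put $K_i=C_i+L_i$. Because $L_i\perp C_i-C_i$, this set is closed, convex and not affine, and
$$Q_ix=Q_{K_i}x+P_{L_i}(x-a_i),\qquad Q_{K_i}x\perp L_i.$$
It follows that $Q_{K_i}x\perp L$, that $K_1,\dots,K_l$ is an orthogonal system, and that
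$$\delta_i=\delta_{K_i}+q(P_{L_i}(\cdot-a_i)).$$
By (5.2), each $v\in V$ is a combination of the $\delta_{K_i}$ plus a quadratic function whose gradient takes values in $L$. ∎

**Corollary 5.5.** *On $\mathbb R^n$, every invariant space $V$ satisfies $\dim V\le\frac12(n+1)(n+2)$. For $n\ge2$, equality holds only for the space of all quadratic functions.*

*Proof.* Let $k=\dim L$. Theorem 5.4 and Lemma 3.3(iii) give
$$\dim V\le\varphi(k):=\tfrac12(k+1)(k+2)+2(n-k).$$
Since $\varphi(k+1)-\varphi(k)=k$, the maximum over $0\le k\le n$ occurs at $k=n$, and only there if $n\ge2$. ∎

For $n=1$, the space $\operatorname{span}\{1,x_+^2,x_-^2\}$ also attains the bound.

**Corollary 5.6.** *Let $\mathcal C\subseteq\Gamma_0(\mathbb R^n)$ contain $e_rf$ and $e_rf+e_sg$ whenever $f,g\in\mathcal C$ and $r,s>0$. Suppose that the envelopes of its members span a finite-dimensional space $V$. Then there are $L$ and $K_1,\dots,K_l$ as in Theorem 5.4 such that every $f\in\mathcal C$ has the form*
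$$f=g\circ P_L+\sum_{i=1}^l\lambda_i\delta_{K_i},\tag{5.3}$$
*with $g$ convex generalized linear-quadratic on $L$ and $\lambda_i\in[0,\infty]$. Conversely, for fixed $L$ and $K_i$, the functions (5.3) form such a class.*

*Proof.* Let $v$ be an envelope of a member of $\mathcal C$, or a sum of two such envelopes. Then $v\in\mathcal C\cap V$, so $r(v-e_rv)\in V$. These functions converge pointwise to $q\circ\nabla v$ as $r\to\infty$, so $q\circ\nabla v\in V$. By polarization, $V$ is invariant.

For $f\in\mathcal C$, Theorem 5.4 gives $e_1f=p\circ P_L+\sum_i\alpha_i\delta_{K_i}$. The first summand depends only on $P_Lx$ and the second only on $P_{L^\perp}x$. Each is therefore convex with $1$-Lipschitz gradient.

By Fact 2.3, $p|_L=e_1g$ with $g$ generalized linear-quadratic. By Lemma 3.3(iv), $0\le\alpha_i\le1$. Put $\lambda_i=\alpha_i/(1-\alpha_i)$. Envelopes respect separable sums, so by Proposition 3.4 the two sides of (5.3) have the same envelope. They are therefore equal.

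The converse follows from Fact 2.3, Proposition 3.4 and the same separability. ∎

## 6 Conclusion

A convex function has finite rank exactly when it has a finite spectral decomposition in which an orthogonal system of convex sets takes the place of the eigenspaces. On $\mathbb R^n$, the generalized linear-quadratic functions are the case in which all these sets are affine. A single nonquadratic function can have rank $2n+1$. Among finite-dimensional classes stable under envelopes and sums, however, the generalized linear-quadratic class has the largest span of envelopes. We have not determined whether the condition $\inf\Omega>0$ in Theorem 4.6(iii) can be dropped.
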